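# SEMIDEFINITE RELAXATIONS OF THE STABLE SET POLYTOPE AND THE CHROMATIC NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is perfect precisely when the first semidefinite relaxation of its stable set polytope is exact. It is shown that exactness of any fixed level of the sum-of-squares (Lasserre) hierarchy still forces the chromatic number to be bounded by a function of the clique number. In particular, this holds for graphs whose stable set polytope is reached in a fixed number of rounds of the operator $N_+$ of Lovász and Schrijver. The result extends the recent theorem that h-perfect graphs are $\chi$-bounded from one class at the second level to all graphs at every fixed level.

The proof shows that a graph with bounded clique number and sufficiently large chromatic number contains one of three configurations, each of which requires sums of squares of high degree. It uses compactness, and no explicit bound is derived.

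**Key words.** stable set polytope, semidefinite relaxation, sum of squares, perfect graph, chromatic number, t-minor

**AMS(MOS) subject classifications.** 05C15, 05C17, 90C22, 90C27

**0. Introduction.** Perfect graphs can be defined by a coloring property, and they can be characterized by a polyhedral one: their stable set polytope STAB$(G)$ equals its semidefinite relaxation TH$(G)$ [11]. Each description suggests a way to enlarge the class.

—*Allow more colors.* Following Gyárfás [12], a class closed under induced subgraphs is *$\chi$-bounded* if the chromatic number $\chi$ of its members is bounded by a function of their clique number $\omega$. See Scott and Seymour [23] for a survey.

—*Allow a stronger relaxation.* Lovász and Schrijver [18] defined the $N$-index and the $N_+$-index of a graph as the number of rounds of linear and of semidefinite matrix cuts needed to reach STAB$(G)$, and asked which graphs have small index. They also derived TH$(G)$ from a cone of set-functions. Keeping larger submatrices in that derivation gives a sequence TH$_r(G)$, now known as the hierarchy of Lasserre [14], [15], [9]. Let $\sigma(G)$ be the least $r\ge1$ with TH$_r(G)=$ STAB$(G)$.

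We prove that the second enlargement is contained in the first.

THEOREM 0.1. *For all $r$ and $\omega$ there is a number $c(r,\omega)$ such that every graph $G$ with $\sigma(G)\le r$ and $\omega(G)\le\omega$ has $\chi(G)\le c(r,\omega)$.*

The number $\sigma(G)$ exceeds the $N_+$-index by at most one (Laurent [15]). A graph with $N$-index $r$ has $N_+$-index at most $r$ and clique number at most $r+2$ [18]. This gives the following.

COROLLARY 0.2. *For each $r$, the graphs with $N_+$-index at most $r$ form a $\chi$-bounded class. Those with $N$-index at most $r$ have bounded chromatic number.*

Polyhedral information leads most directly to fractional colorings, and these say little about $\chi$. Even for t-perfect graphs, which are the graphs with $N$-index at most 1, a bound on $\chi$ was found only recently, by Chudnovsky, Cook, Davies, Oum, and Tan [4]. They also showed that h-perfect graphs are $\chi$-bounded, and Novaković and Weltge [20] improved their constants. All these graphs have $\sigma\le2$, and their facets are known. For general $r$ there is no such list. Already for $N_+$-index 1, a description of the facets is the subject of a conjecture [2]. Graphs of large index have been constructed by Stephen and Tunçel [24], Lipták and Tunçel [17], and Au and Tunçel [1].

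The converse of Theorem 0.1 fails, as line graphs show. Nor can its hypothesis be replaced by polynomial time solvability of the stable set problem. That problem is tractable on Burling graphs [21], which are triangle-free and have unbounded chromatic number.

Our proof borrows from the theory of $\chi$-boundedness. The division into cases by the chromatic number of balls goes back to Scott [22]. Lemma 2.2 is a version of the grading argument of Chudnovsky, Scott, Seymour, and Spirkl [6], and the construction opening § 4.c follows the cables of Chudnovsky, Scott, and Seymour [5]. Nested breadth-first searches were used by Klein, Plotkin, and Rao [13], and related ideas occur in work of Davies [7]. Triangles have to be carried through the argument, since one cannot in general pass to a triangle-free induced subgraph of large chromatic number [3].

In § 1 we describe three obstructions to exactness and reduce Theorem 0.1 to a statement in graph theory. Section 2 collects tools for its proof. Section 3 treats graphs whose balls have small chromatic number, and § 4 treats the remaining cases.

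**1. Three obstructions.** A *path* will always be an induced path, and its length is its number of edges. Two sets of nodes *touch* if they intersect or are joined by an edge. A set $U$ *covers* $Z$ if every node of $Z$ has a neighbor in $U$. The set of neighbors of $v$ is $\Gamma(v)$. A graph is *subcubic* if its degrees are at most 3. An *odd subdivision* replaces each edge by a path of odd length.

**1.a. Set-functions and sums of squares.** Consider the functions $x$ on node sets of size at most $2r$ such that $x(\emptyset)=1$, $x(A)=0$ whenever $A$ is not stable, and the matrix
$$\big(x(A\cup B)\big)_{|A|,|B|\le r}$$
is positive semidefinite. Their restrictions to singletons form TH$_r(G)$. We identify stable sets with their incidence vectors.

LEMMA 1.1. *We have $\sigma(G)\le r$ if and only if every affine function that is nonnegative on* STAB$(G)$ *agrees on the stable sets with a sum of squares of polynomials of degree at most $r$. In that case the same is true with any face of* STAB$(G)$ *and its stable sets in place of the whole polytope.*

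*Proof.* The first assertion is semidefinite duality; see [9]. The dual optimum is attained, because the uniform distribution on stable sets makes the submatrix indexed by stable sets positive definite. For the second, add a large multiple of the slack of an inequality defining the face. □

Let $B$ be a connected induced bipartite subgraph, one of whose color classes has no neighbors outside $B$. To *contract* $B$ is to replace it by one node with the same outside neighbors. Graphs obtained by deleting nodes and by such contractions are the *t-minors* of $G$ (cf. [8]). For example, $F$ is a t-minor of each odd subdivision $F'$ of $F$, and the line graph $L(F)$ is a t-minor of $L(F')$.

LEMMA 1.2. *If $F$ is a t-minor of $G$, then $\sigma(F)\le\sigma(G)$.*

*Proof.* Deleting $v$ corresponds to the face $x_v=0$. Contracting $B$ corresponds to the face on which $x_u+x_v=1$ for all edges $uv$ of $B$. In both cases the face is affinely isomorphic to the new stable set polytope, and Lemma 1.1 applies. □

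The next lemma is a weak form of a known result [16]. We include the short proof.

LEMMA 1.3. *If $t$ is sufficiently large in terms of $d$, then*
$$f(w)=1-\sum_i w_i+\sum_{i<j}w_iw_j=\tfrac12(|w|-1)(|w|-2)$$
*is not a sum of squares of polynomials of degree at most $d$ on $\{0,1\}^t$.*

*Proof.* Suppose that $f=\sum Q_a^2$. The average $p(k)$ of $\sum Q_a(0)Q_a(w)$ over $|w|=k$ is a polynomial of degree at most $d$, with $p(0)=1$ and $p(k)^2\le (k-1)(k-2)/2$. So $q(k)=p(k)/((k-1)(k-2))$ is a polynomial of degree less than $d$, with $q(0)=\frac12$ and $q(k)=O(1/k)$ for integers $3\le k\le t$. With $s=\lfloor t/d\rfloor$ we obtain
$$\tfrac12=\sum_{j=1}^d(-1)^{j-1}\binom dj q(js)=O(2^d/s),$$
which is false for large $t$. □

**1.b. Weaves.** A node of a path of even length is *even* if its distance from the ends along the path is even, and *odd* otherwise. A *weave of order $t$* consists of disjoint paths $P_1,\dots,P_t$ of even length (possibly zero) and, for each $j<i$, an even node $g_{ij}$ of $P_j$ and a subpath $I_{ij}$ of $P_i$, such that:

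(i) the ends of $I_{ij}$, which may coincide, are even nodes of $P_i$ and are adjacent to $g_{ij}$;

(ii) every edge between $P_j$ and $P_i$ joins $g_{ij}$ to $I_{ij}$;

(iii) the subpaths $I_{ij}$ are pairwise disjoint and contain none of the nodes $g_{kl}$.

LEMMA 1.4. *For each $r$ there is a $t$ such that every graph containing a weave of order $t$ has $\sigma>r$.*

*Proof.* Let $I_{ij}$ have length $2m_{ij}$, and let $A_{ij}$ be a maximum stable set of $I_{ij}-\Gamma(g_{ij})$. Put
$$y_i(x)=\sum_{v\in P_i}x_v-\frac{|P_i|-1}{2}+\sum_{j<i}(m_{ij}-|A_{ij}|)\,x_{g_{ij}}.$$

Let $S$ be stable. For each $j<i$ with $g_{ij}\in S$, replace $S\cap I_{ij}$ by the $m_{ij}$ odd nodes of $I_{ij}$. This turns $S\cap P_i$ into a stable set of $P_i$ with at least $y_i(S)+(|P_i|-1)/2$ nodes. Hence $y_i(S)\le1$. Equality forces the new set to consist of all even nodes of $P_i$. In that case no replacement was made, so $S$ contains every $g_{ki}$ and no $g_{ij}$. Thus at most one of the integers $y_i(S)$ is positive, and $1-\sum y_i\ge0$ is valid for STAB$(G)$.

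For $w\in\{0,1\}^t$, take the even nodes of $P_i$ if $w_i=1$ and its odd nodes if $w_i=0$. Whenever $w_j=1$, replace the part in $I_{ij}$ by $A_{ij}$. We get a stable set, each coordinate of which depends on at most two of the $w_i$. On it,
$$y_i=w_i-\sum_{j<i}w_iw_j,$$
so $1-\sum y_i=f(w)$. Now apply Lemmas 1.1 and 1.3 with $d=2r$. □

**1.c. Planar graphs and line graphs.** The other two obstructions come from standard reductions.

LEMMA 1.5. *For each $r$ there are a planar subcubic graph $F_1$ and a subcubic graph $F_2$ with $\sigma(F_1)>r$ and $\sigma(L(F_2))>r$.*

*Proof.* (1) Compute all products $w_iw_j$ by the obvious circuit of NOR gates. Draw it in the plane, and replace each crossing by a planar crossover made of NOR gates [19]. Each gate then depends on at most four inputs.

Represent each wire, with its branchings, by a subcubic tree whose leaves are at even distances. Represent each gate by a 5-cycle $acbpq$, where $a,b$ are leaves of its input wires and $c$ is a leaf of its output wire. This is $F_1$. Consider the face on which all tree edges are tight and each 5-cycle contains two chosen nodes. On it, the leaves of each tree agree and $x_c=(1-x_a)(1-x_b)$. So $f$ is an affine function on this face. Setting $x_p=1-x_b$ and $x_q=x_b(1-x_a)$ extends each input $w$ to a stable set on the face, by polynomials of degree at most 4. Apply Lemma 1.3 with $d=4r$.

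(2) Grigoriev [10] proved the following. For odd $n$, consider the equations
$$x_e^2=x_e,\qquad x_ex_{e'}=0\ \ (e\ne e',\ e\cap e'\neq\emptyset),\qquad \sum_{e\ni v}x_e=1$$
on the edges of $K_n$. Every identity expressing $-1$ as a sum of squares plus a polynomial combination of these equations has degree $\Omega(n)$. Consequently, for large $n$, the function $\ell=(n-1)/2-\sum x_e$ does not agree on all matchings with a sum of squares of polynomials of degree at most $r$.

Replace each node of $K_n$ by a path $a_1b_1a_2\cdots b_{n-2}a_{n-1}$, and attach its $k$th edge $e_k$ at $a_k$. This is $F_2$. The matchings covering all nodes $b_k$ form a face, and each of them restricts to a matching of $K_n$. So $\ell\ge0$ on this face. Conversely, the affine formulas
$$x_{b_ka_{k+1}}=1-x_{a_kb_k}=x_{e_1}+\dots+x_{e_k}$$
extend every matching of $K_n$ to the face. Lemma 1.1 completes the proof. □

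By Lemmas 1.2, 1.4, and 1.5, Theorem 0.1 is a consequence of the following result, whose proof takes up the rest of the paper.

THEOREM 1.6. *Let $F_1$ be a planar subcubic graph, $F_2$ a subcubic graph, and $t,\omega$ positive integers. Every graph with clique number at most $\omega$ and sufficiently large chromatic number contains a weave of order $t$, or has $F_1$ or $L(F_2)$ as a t-minor.*

**2. Large sets.**

**2.a. Conventions.** Suppose that Theorem 1.6 fails, and take counterexamples $G_n$ with $\chi(G_n)\to\infty$. To avoid a long hierarchy of constants, we work in their ultraproduct $G$ with respect to a nonprincipal ultrafilter. Thus a node, set, path, ordering, or function is a sequence of such objects, one for each $G_n$, and a statement holds if it holds for almost all $n$. Facts about finite graphs apply to these objects. It suffices to find one of the three configurations in $G$.

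A nonnegative integer is *bounded* if it is an ordinary integer, and *unbounded* otherwise. A set of nodes is *small* if its chromatic number is bounded, and *large* otherwise. We use the following rules.

(S1) A union of boundedly many small sets is small. So a function with boundedly many values is constant on a large subset of any large set. A large set has a large component. In a breadth-first search that reaches all nodes of a large set, some level meets that set in a large set.

(S2) In a family of small sets the maximum chromatic number is attained, and so is bounded. Hence, if a function on a large set has small level sets, then on some large subset it takes different values at adjacent nodes. (Color each level set, and keep one color.)

(S3) A nonnegative integer function $\varphi$ on a large set is bounded on some large subset, or is unbounded at every node of some large subset. Indeed, if the first alternative fails, then $\chi(\{\varphi>c\})>c$ for every bounded $c$, and the largest $c$ with this property is unbounded.

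(S4) Suppose that every large set contains an object of one of boundedly many kinds. Then there are a kind and a large set all of whose large subsets contain an object of that kind. Otherwise we could eliminate the kinds one at a time.

We may replace $G$ by any large induced subgraph. Choose one with the least clique number, and call this number $\omega$. Then *every large set contains a clique of size $\omega$, and every neighborhood $\Gamma(v)$ is small.*

Let $\rho_0$ be an ordinary integer depending only on $t,F_1,F_2$, to be specified in § 3.a. Balls of radius 1 are small. If balls of radius $\rho-1$ are small and some large induced subgraph has all its balls of radius $\rho$ small, pass to that subgraph. Continuing, we reach one of two situations.

(A) All balls of radius $\rho_0$ are small.

(B) For some $2\le\rho\le\rho_0$, all balls of radius $\rho-1$ are small, but every large induced subgraph has a large ball of radius $\rho$ in its own metric.

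**2.b. Two lemmas on orderings.**

LEMMA 2.1. *Let $\tau_1,\dots,\tau_m$, with $m$ bounded, be functions from a large set to linearly ordered sets, each with small level sets. After passing to a large subset and keeping at least half of the functions, every large set contains large sets $E,B$ such that $\tau_i(z)<\tau_i(z')$ for all $z\in E$, $z'\in B$, and all remaining $i$.*

We call $E$ *early* and $B$ *late*.

*Proof.* Any two large sets have large subsets that are separated by a given $\tau_i$. To see this, let $c$ be half the smaller chromatic number. Take the least $\theta$ for which the part with $\tau_i\le\theta$ of one of the sets has chromatic number at least $c$. Then the part with $\tau_i>\theta$ of the other is large.

Starting from two copies of any large set, we obtain two large subsets separated by every $\tau_i$. By (S4), we may assume that the vector of directions can always be taken the same. Keep the functions having the more frequent direction. □

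Let $U$ be an ordered set that covers $Z$ and is disjoint from it. The *parent* $u(z)$ of $z\in Z$ is its first neighbor in $U$. We call $z$ *earlier* than $z'$ if $u(z)<u(z')$; then $u(z)$ is not adjacent to $z'$. An edge $zz'$ is *private* if the parent of neither end is adjacent to the other end. We note that

(1) *a clique of size $\omega$ in $Z$ whose nodes have distinct parents contains a private edge.*

Indeed, the parent of its latest node has a nonneighbor in the clique.

LEMMA 2.2. *If $Z$ is large, there are a private edge $z_1z_2$ in $Z$ and a large connected set $X\subseteq Z-\{z_1,z_2\}$ such that $z_1$ has a neighbor in $X$, while $z_2$, $u(z_1)$, and $u(z_2)$ have none.*

*Proof.* By (S2), assume that adjacent nodes of $Z$ have different parents. Put $c=\lfloor\chi(Z)/2\rfloor$. A *door* is a pair $(w,Y)$, where $Y\subseteq Z$ is connected, $\chi(Y)>c$, and $w\in Z-Y$ has a neighbor in $Y$. It *serves* $z$ if $z$ is earlier than all nodes of $Y+w$, is adjacent to $w$, and has no neighbor in $Y$.

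Let $c_1$ bound the chromatic numbers of neighborhoods. Every connected set $B\subseteq Z$ with $\chi(B)>c+c_1+1$ contains a served node. For this, delete the earliest nodes of $B$, which form a stable set, and let $B'$ be a remaining component with maximum chromatic number. Some deleted node $z$ has a neighbor in $B'$. Take for $Y$ a component of $B'-\Gamma(z)$ with maximum chromatic number, and for $w$ a neighbor of $Y$ in $B'\cap\Gamma(z)$. It follows that the served nodes form a large set.

Order the doors by decreasing value of $\min_{v\in Y+w}u(v)$, breaking ties arbitrarily. Assign to each served node the first door serving it. The nodes assigned to one door have a common neighbor. So by (S2) and (1), there is a private edge $zz'$ whose ends have different doors. Say that the door $(w,Y)$ of $z$ comes first. Then $z'$ too is earlier than all of $Y+w$, but is not served by this door. If $z'$ has a neighbor in $Y$, take $X=Y$ and $z_1=z'$. Otherwise $z'$ has no neighbor in $Y+w$, and we take $X=Y+w$ and $z_1=z$. □

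**3. Graphs with small balls.** In this section we assume (A).

**3.a. Cores and legs.** Let $M$ be sufficiently large in terms of $t,F_1,F_2$. Put
$$m=2M^2,\qquad w_i=4(m+1-i),\qquad D=w_1+2,\qquad K=10D,\qquad \rho_0=5K.$$

Starting from a large connected set $Z_0$, we construct large connected sets $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_m$. Let $R_i$ be the set of nodes within distance $w_i$ of $Z_{i-1}$. Run a breadth-first search in the subgraph induced by $R_i$, and let $Z_i$ be a large connected subset of $Z_{i-1}$ in one level $k_i$. By (A), $k_i>D$. The *core* $H_i$ is the union of the levels up to $k_i-D$; it is connected.

For $z\in Z_m$, the *leg* $L_i(z)$ is a path $z=v_0,v_1,\dots,v_{D-1}$ with $v_h$ in level $k_i-h$, where $v_1$ is the parent of $z$ for a fixed ordering of level $k_i-1$. We call $h$ the *height* of $v_h$, and $v_{D-1}$ the *tip*. The tip is the only node of the leg with a neighbor in $H_i$.

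LEMMA 3.1. *Let $j<i$. Then $H_j$ touches neither $H_i$ nor $L_i(z)$. The leg $L_j(z)$ is disjoint from $H_i$, and only its node of height $w_i+1$ can have a neighbor there.*

*Proof.* A path of length at most $w_j$ starting in $Z_j$ stays in $R_j$. So in the $j$th search, $R_i$ lies in the levels from $k_j-w_i$ on. This proves the first assertion.

For the same reason, the node $v_h$ of $L_j(z)$ has distance at least $\min(h,w_j+1)$ from $Z_j$. So it does not touch $R_i$ if $h\ge w_i+2$, and is not in $R_i$ if $h=w_i+1$. If $h\le w_i$, then $v_0,\dots,v_h$ lie in $R_i$, and $v_h$ has level at least $k_i-w_i$ in the $i$th search. □

By (S1), there is a large set $Z\subseteq Z_m$ on which the relation "$L_j(z)$ touches $H_i$" does not depend on $z$. No core touches $Z$. A digraph with outdegrees less than $M$ is $2M$-colorable. So either there are $M$ indices among which every leg touches only its own core, or the legs of one index touch $M$ other cores.

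Both cases use the next lemma, which supplies the choice of parity.

LEMMA 3.2. *Let $Z'\subseteq Z$ be large, and let $i,i'$ be indices. There are adjacent nodes $z_1,z_2\in Z'$, a node $z_3\in Z'$ at distance $K$ from $z_1$, and paths $P_1,P_2$ whose lengths differ by one, with the following properties. The path $P_a$ begins with $L_i(z_a)$, traversed from its tip, continues in $Z'\cup L_{i'}(z_3)$, and ends at the tip of $L_{i'}(z_3)$. Both paths lie within distance $2K$ of $z_1$. If $i=i'$, both contain $L_i(z_3)-z_3$.*

*Proof.* Apply Lemma 2.2 to $Z'$ and level $k_i-1$. Since $X$ is large, we can walk from $z_1$ through $X$ until we first reach a node $z_3$ at distance $K$. This walk together with $L_{i'}(z_3)$ contains a path $Q$ from $z_1$ to the tip. Let $P_1=L_i(z_1)\cup Q$ and $P_2=L_i(z_2)\cup Q$. They are induced by Lemma 2.2, because nodes of height at least 2 have no neighbors in $Z$ and $L_{i'}(z_3)$ is far from both other legs. The remark on heights also gives the last assertion. □

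We call the pair $P_1,P_2$ a *fork*. Below we choose boundedly many single nodes and forks in $Z$. Before each choice we delete from $Z$ the balls of radius $5K$ about all single nodes and all nodes $z_1$ chosen earlier. Thus different choices, with their legs, neither touch nor have common neighbors.

**3.b. Legs that touch only their own cores.** Assume the first case. Choose a node $y\in Z$ and three of the $M$ indices, and consider the union of the three legs of $y$. The three tips are distinct. Imagine a pendant node attached to each.

Join two pendant nodes by a shortest path $P$. Then take a shortest path from the third to a node $v$ having a neighbor on $P$. If $v$ has one neighbor on $P$, we have an induced subdivided claw. If it has two nonadjacent neighbors, we get one centered at $v$, by deleting the part of $P$ strictly between its first and last neighbors. Otherwise we have a triangle with three paths attached. Call the result, without the pendant nodes, a *junction* of claw type or triangle type. Its three arms end at the three tips.

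Using disjoint triples of indices, we obtain $\max(|V(F_1)|,|V(F_2)|)$ junctions of the same type. Assign them to the nodes of $F_1$ for claw type, or of $F_2$ for triangle type.

For each edge of that graph, select an unused arm at each end. Let $i,i'$ be the indices of these arms. By (S1), there is a large $Z'\subseteq Z$ such that the shortest paths through $H_i$ from the first arm to the tips of $L_i(z)$, $z\in Z'$, all have the same parity. Take a fork for $Z',i,i'$. Join its ends to the two arms by shortest paths through $H_i$ and $H_{i'}$. Its two members give connections of different parities.

Each core is used once, and it touches the rest of the construction only at the two tips being joined. So there are no unwanted edges. Discard unused arms and choose the parities. We obtain an induced odd subdivision of $F_1$, or the line graph of an odd subdivision of $F_2$.

**3.c. Legs that touch many cores.** Assume now that the legs $L_j(z)$ touch $M$ other cores. Call these cores *rows*, and call $L_j(z)$ the *column* $z$. Every column has exactly one *contact* with each row, namely the node with neighbors in that row. Its height depends only on the row. These heights are distinct and congruent modulo 4, and we list the rows by increasing height.

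A *link* from $a$ to $b$ in a row is a path between the contacts of $a$ and $b$ with interior in that row. It *meets* a third column if its interior contains a neighbor of that column's contact. It is *$W$-free* if it meets no column of the set $W$. For columns $W$ chosen as in § 3.a, no node is adjacent to two of them. Since a row is connected, the $W$-free links in it therefore define a connected graph on $W$.

We shall grow paths upward. A growing end is a *token* occupying a column. A *move* uses one new row. All tokens climb their columns to the contacts with that row, and one of them passes to an unoccupied column along a link meeting no occupied column. By Lemma 3.1, moves keep the paths induced and create no edges between them. Climbing between contacts adds even length, so only the links affect parity.

Let $n$ be sufficiently large in terms of $t,F_1$. The number of moves below, and the number of classes into which we sort the rows, will depend only on $n$. So there are enough rows if $M$ is large.

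*Choice of columns.* Choose a set $W^0$ of $2n$ columns. In each row fix $W^0$-free links forming a spanning tree on $W^0$. By (S1), we may assume that all remaining $z\in Z$ agree, in each row, on three things: which tree links meet $z$; to which $c\in W^0$ there is a $W^0$-free link from $z$; and the parity of a shortest such link.

For each row form a graph on $W^0\cup\{*\}$. Its edges are the tree links not meeting these $z$, and the pairs $*c$ for which $z$ has a $W^0$-free link to $c$. Every edge has a parity. The graph is connected, because $*$ has a neighbor and is adjacent to both ends of each omitted tree link. Choose a spanning tree $\Theta$ of it. Keep only rows having the same $\Theta$ with the same parities. Let $W$ consist of $n$ columns whose paths to $*$ in $\Theta$ have the same parity.

LEMMA 3.3. *Given any $2s$ columns of $W$, we can construct, with at most $2n^2$ moves, $s$ pairwise nontouching paths whose tokens occupy these columns. Each path has odd length between the contacts at its ends.*

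*Proof.* Take $s$ forks with $i=i'=j$, and from each the member of odd length. Cut them off at the contacts with the lowest row. This gives $2s$ tokens, which we call *waiting*.

Fill the given columns in order of decreasing distance from $*$ in $\Theta$. To fill $c$, let $c'$ follow $*$ on the path of $\Theta$ to $c$. The columns on this path are unoccupied. Among the waiting tokens, move the one whose $W^0$-free link to $c'$ in the current row is shortest. This link meets no other waiting token, since such a token would have a shorter one. Then move it along $\Theta$ to $c$; these links meet no token either.

All tokens acquire the same parity, so the paths remain odd. □

We have no control over which of the given columns are paired.

A *bypass* of $c\in W$ is a link between two other columns of $W$ that meets $c$ and no other column of $W$. Its *span* is its subpath from the first to the last neighbor of the contact of $c$. Keep only rows that agree on which pairs in $W$ have $W$-free links of each parity, and on which triples have bypasses with spans of each parity. Let $\Lambda$ be the common graph of $W$-free links.

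A sufficiently big connected graph has a spanning tree with many leaves or a long path of nodes of degree 2. Indeed, a node of high degree gives the former. So do many nodes of degree at least 3 when degrees are bounded, since disjoint stars extend to a spanning tree. Otherwise, deleting the nodes of degree at least 3 leaves few components, one of which is long.

*Case 1: $\Lambda$ has a spanning tree with many leaves.* Fix a link parity for each tree edge, and take many leaves at even total parity from each other. Reserve one for each node of $F_1$. By Lemma 3.3, bring $|E(F_1)|$ odd paths to other such leaves, and assign them to the edges of $F_1$.

One at a time, move each token through inner nodes of the tree to the column of the appropriate node of $F_1$, and end it there. On each reserved column, add the segment from the first arrival to the last. All links used are $W$-free, so we obtain an induced odd subdivision of $F_1$.

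We may now suppose that $\Lambda$ has a long path of nodes of degree 2. In a row, walk from a neighbor of the contact of its middle column until first reaching a neighbor of the contact of one of its end columns. The columns seen successively along this walk are equal or adjacent in $\Lambda$. So on half of the path, say $c_1,c_2,\dots$, every inner column $c_k$ has a bypass from $c_{k-1}$ to $c_{k+1}$. It is found between the first sight of $c_{k+1}$ and the last preceding sight of $c_{k-1}$.

Call $c_k$ *regular* if the $W$-free links from $c_{k-1}$ to $c_k$ all have the same parity, the same holds for those from $c_k$ to $c_{k+1}$, and all these bypasses have even span. The two parts of a bypass outside its span extend to links ending at $c_k$. Its length is the sum of the lengths of these links and of the span, minus 2. Hence, if $c_k$ is irregular and unoccupied, a token can go from $c_{k-1}$ to $c_{k+1}$ with either parity.

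*Case 2: many columns are irregular.* Choose many columns $d_1,d_2,\dots$ along the path, so that an irregular column and its two neighbors lie strictly between any two consecutive ones. Use the $d_k$ as the vertical paths of a wall. Construct each rung by a sequence of moves from $d_k$ to $d_{k+1}$, in rows of its own. The rung can be given either parity.

We obtain an induced subdivision of a large wall in which every edge is subdivided. As $F_1$ is planar and subcubic, a large wall contains a subdivision of $F_1$ in which the path of every edge uses a rung. Choose the parities of the rungs so that all these paths are odd.

*Case 3: there is a long run of regular columns.* On this run define $s(c_k)$ modulo 2 so that links from $c_k$ to $c_{k+1}$ have parity $s(c_{k+1})-s(c_k)$. Choose $2t^2$ pairwise nonconsecutive inner columns of the run with the same value of $s$. Bring $t^2$ odd paths to them.

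The ends of each path determine an interval of the run. There are $t$ of these intervals that are pairwise disjoint, or $t$ with a common point. Keep only those paths, and number them $P_1,\dots,P_t$ by their right ends, from left to right.

The right tokens stay on their columns. The left token of $P_i$ travels along the run past the right tokens of $P_1,\dots,P_{i-1}$, using a bypass at each, and then ends. If the intervals are disjoint, the left tokens travel to the left, and we treat the leftmost first. If they have a common point, the left tokens travel to the right, and we treat the rightmost first. In either case no other token is in the way.

The only edges between $P_i$ and $P_j$, $j<i$, join a contact $g_{ij}$ on the right column of $P_j$ to a span $I_{ij}$ in $P_i$. Since $s$ has the same value on all the chosen columns, the ends of the spans in $P_i$ are at odd distance along $P_i$ from the contact where its left token began this journey. They are therefore at even distance from the contacts on its right column. Trimming the ends of the paths gives a weave of order $t$.

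This settles situation (A).

**4. Graphs with large balls.** We now assume (B). For $\rho\ge3$ we shall find $F_1$ as a t-minor. We begin with a construction common to §§ 4.a and 4.b.

Let $m=2|V(F_1)|$. Repeated use of (B) gives large sets $V(G)=Z_0\supseteq\dots\supseteq Z_m$, nodes $x_i\in Z_{i-1}$, and stable sets $T_i\subseteq\Gamma(x_i)\cap Z_{i-1}$ with the following property. Every $z\in Z_i$ has distance exactly $\rho$ from $x_i$ in $G$, and is joined to $x_i$ by a path of length $\rho$ in $Z_{i-1}$ through $T_i$. (Discard the small ball of radius $\rho-1$, and use (S1) to select a color class of $\Gamma(x_i)$.) As $\rho\ge3$, the sets $T_i+x_i$ touch neither each other nor $Z_m$.

We identify the nodes of $F_1$ with some of the indices. For each edge $ij$ we seek an odd path, its *wire*, with one end adjacent to a selected node of $T_i$ and the other adjacent to a selected node of $T_j$. The wires must touch neither each other nor the $x_i$. The selected nodes of $T_i$ must have no neighbors on the wires except ends belonging to $i$. Then $x_i$, the selected nodes of $T_i$, and these ends can be contracted, and an odd subdivision of $F_1$ results.

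**4.a. Radius at least four.** Let $U_i$ be the set of nodes joined to $x_i$ by a path of length $\rho-1$ in $Z_{i-1}$ through $T_i$, and order it. For $z\in Z_m$, take its parent in $U_i$ and continue along such a path. Let $L_i(z)$ consist of the first $\rho-1$ nodes, starting with $z$. They have heights $0,\dots,\rho-2$, and the last has a neighbor in $T_i$.

A node of height $h$ has distance at least $\rho-h$ from every $x_k$. So only the last node of $L_i(z)$ can have a neighbor in any $T_k$. It has none if $k<i$, since it lies in $Z_k$. It has none if $k>i$, since $T_k\subseteq Z_i$ and nodes of height at least 2 have no neighbors in $Z_i$.

We maintain a large set $Z\subseteq Z_m$ such that no $L_k(z)$, $z\in Z$, touches an earlier wire. Any bounded number of further nodes can be avoided in this sense by deleting balls of radius $\rho-1$.

To construct the wire for $ij$, apply Lemma 2.2 to $Z$ and $U_i$. Let $Z'$ consist of those $z\in Z$ for which no $L_k(z)$ touches $L_i(z_1)\cup L_i(z_2)$. Then $Z-Z'$ is small, so $X$ meets $Z'$. Take a shortest path $Q$ from $z_1$ through $X$ to a node adjacent to some $z_3\in Z'$ or to one of its parents. Using that parent if necessary, and $L_j(z_3)$, extend $Q$ to a path ending at the last node of $L_j(z_3)$. Prefixing $L_i(z_1)$ or $L_i(z_2)$ gives paths of both parities. Take the odd one.

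The path $Q$ may have unbounded length. But by its minimality, only its last node can touch any $L_k(z)$ with $z\in Z'$. So just boundedly many nodes remain to be avoided, and we can continue in a large subset of $Z'$.

**4.b. Radius three.** Order each $T_i$. For $z\in Z_m$, let $\tau_i(z)$ be the first node of $T_i$ at distance 2 from $z$, and let $u_i(z)$ be a common neighbor of $z$ and $\tau_i(z)$. If $\tau_i(z)<\tau_i(z')$, then $\tau_i(z)$ is adjacent to no neighbor of $z'$. The level sets of $\tau_i$ are small. Apply Lemma 2.1, and use the remaining indices for $F_1$.

The wire for $ij$ will have bounded length, ends $u_i(z_1)$ and $u_j(z_2)$, and selected nodes $\tau_i(z_1)$ and $\tau_j(z_2)$. It suffices to construct one such wire with $z_1,z_2$ and its interior in an arbitrary large set $B$. For then we take $B$ late, and continue in the early set after deleting the balls of radius 2 about the wire and its selected nodes.

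A *fan* consists of a center $x$, a large set $S$, and for each $z\in S$ a shortest path $x,y(z),v(z),z$ of $G$. We require that the distance from $y(z)$ to $u_j(z)$ in the subgraph induced by $\{y(z),v(z),z,u_j(z)\}$ have the same parity for all $z\in S$. This parity is the *kind* of the fan. A set contains the fan if it contains all the paths $x,y(z),v(z),z$. By (B), (S1), and (S4), we may assume that every large subset of $B$ contains a fan of one fixed kind. Only fans of that kind in $B$ are considered from now on.

Call a fan $(x,S)$ *bad* if, for every fan $(x',S')$ contained in $S$ and every $v\in v(S)$ adjacent to $x'$, the set of $z\in S'$ for which $y'(z)$ is not adjacent to $v$ is small.

LEMMA 4.1. *There is a fan $(x,S)$ none of whose restrictions to large subsets of $S$ is bad.*

*Proof.* Otherwise every large subset of $B$ contains a bad fan. Define a *0-tower* to be a single node, which is its root and its only *member*. A *$(k+1)$-tower* is a fan together with a $k$-tower rooted at each $y(z)$, such that the center is adjacent to all members of these $k$-towers. Its root is the center, and its members are the root and those members. The members of a $k$-tower include a clique of size $k+1$. We reach a contradiction by showing that, for every bounded $k$, every large subset of $B$ contains a $k$-tower.

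Assume this for $k$, and take a bad fan $(x,S)$ in the given set. For $y\in S$, consider the structures in $S$ that satisfy the definition of a $k$-tower rooted at $y$ apart from the largeness requirements. Let $\varphi(y)$ be the greatest $c\le\chi(S)$ for which there is one whose sets all have chromatic number at least $c$, and let $\varphi(y)=0$ if there is none. By assumption, $\varphi$ is bounded on no large subset. So (S3) gives a large subset of $S$ consisting of roots of $k$-towers in $S$. Take a fan $(x',S')$ in this subset, and attach such a tower at each $y'(z)$.

Put $v=v(x')$. Starting at $x'$ and working down through the towers, remove from each fan those $z$ for which $y(z)$ is not adjacent to $v$. When a fan is treated, its center is adjacent to $v$, so it loses only a small set. Finally, remove from $S'$ the nodes within distance 2 of $v$, and replace the center $x'$ by $v$. This does not change the kind, and we have a $(k+1)$-tower. □

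Take this fan, and take early and late subsets of $S$. Choose $z_1$ in the late one, and put
$$Y=\{x,\ y(z_1),\ v(z_1),\ z_1,\ u_i(z_1)\}.$$
Choose a large subset $S_1$ of the early one, at distance at least 3 from $Y+\tau_i(z_1)$, such that all $y(z)$, $z\in S_1$, have the same neighbors in $Y$. These nodes $y(z)$ are then joined to $u_i(z_1)$ through $Y$ by paths of one and the same length. There are two ways to continue.

(a) Choose $z_2\in S_1$. Go to $y(z_2)$, and then to $u_j(z_2)$ by the path defining the kind.

(b) Since $(x,S_1)$ is not bad, there are $z\in S_1$ and a fan $(x',S')$ in $S_1$ such that $v(z)$ is adjacent to $x'$ and to no node of $y'(S')$. Choose $z_2\in S'$ at distance at least 3 from $y(z)$ and $v(z)$. Go to $y(z)$, then through $v(z),x',y'(z_2)$, and then to $u_j(z_2)$ by the path defining the kind.

Both routes are induced. For (b), note that $y(z)$ has no neighbor in $S$. The two fans have the same kind and (b) has three additional edges, so one of the routes is odd. Moreover, $\tau_j(z_2)$ is not adjacent to $u_i(z_1)$ because $z_2$ is early, and $\tau_i(z_1)$ is not adjacent to $u_j(z_2)$ by the choice of $S_1$. This is the required wire.

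**4.c. Radius two.** By (B), every large set contains a node whose neighbors in that set cover a large subset of it. Increasing $h$ from 1 as long as possible, and then passing to a large induced subgraph, we find $h\ge1$ with the following two properties.

(2) Every large set contains an $h$-clique whose common neighbors in that set cover a large subset of it.

(3) The common neighbors of any $(h+1)$-clique cover only a small set.

We construct a bounded but sufficiently long sequence of $h$-cliques $K_i$, each with its nodes numbered, and stable sets $U_i$ of common neighbors of $K_i$. After step $i$ we have a large set $Z_i\subseteq Z_{i-1}$ which is covered by each of $U_1,\dots,U_i$ and does not touch $K_i$. The sets $U_j$ may shrink later; write $U_j^i$ for $U_j$ at the start of step $i$.

In step $i$, let $\varphi_j(v)$ be the chromatic number of the set of nodes covered by $\Gamma(v)\cap U_j^i$, for $j<i$. By (S3), choose a large subset of $Z_{i-1}$ on which each $\varphi_j$ is either bounded or everywhere unbounded. Inside it choose $K_i$, $U_i$, and $Z_i$ by (2) and (S1). Then treat each $j<i$ in turn.

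If, for some $p$, the nodes of $U_j$ not adjacent to the $p$th node of $K_i$ cover a large part of $Z_i$, restrict $U_j$ and $Z_i$ accordingly and give the pair $ji$ color $p$. Otherwise, delete from $Z_i$ the small set of nodes having a neighbor in $U_j$ that is not adjacent to all of $K_i$, and give $ji$ color 0. In the latter case $\varphi_j$ is unbounded on $K_i$, and hence on $U_i$.

By Ramsey's theorem, there are many indices all of whose pairs have the same color. We use only these indices.

*Case 1: the color is $p\ge1$.* Let $x_i$ be the $p$th node of $K_i$. The final set $U_i$ is adjacent to $x_i$ and to no other $x_j$, and it covers the final large set $Z$. Order each $U_i$, and let $u_i(z)$ be the parent of $z$. By (S2), assume that each $u_i$ takes different values at adjacent nodes. Apply Lemma 2.1 to these functions.

Choose many $\omega$-cliques $C_a=\{z_a^1,\dots,z_a^\omega\}$ in succession. Take each in a late set, and continue in the early set. Before continuing, delete all neighbors of the clique and of its parents. Also use (S1) to arrange that the adjacency of $u_i(z)$ to each parent chosen so far does not depend on $z$. Then the only possible edges between different cliques, taken together with their parents, join two parents.

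Color a pair $a<b$ by the set of triples $(q,j,i)$ for which $u_j(z_a^q)$ is adjacent to $u_i(z_b^q)$. This is equivalent to its being adjacent to $u_i(z_b^{q'})$, for any $q'$. Pass to many cliques on which this set of triples is constant. For fixed $q$, there cannot be $\omega+1$ indices such that the set contains $(q,j,i)$ for all $j<i$ among them, or for all $j>i$; otherwise suitable parents would form an $(\omega+1)$-clique. Also, each $U_i$ is stable. So by Ramsey's theorem there are $|V(F_1)|$ indices for which parents of different cliques are never adjacent.

Assign a clique to each edge $ji$ of $F_1$. By (1), it contains an edge $zz'$ that is private with respect to $U_j$. Name its ends so that $u_i(z')<u_i(z)$. The sequence
$$x_j,\ u_j(z),\ z,\ z',\ u_i(z'),\ x_i$$
has no chord except possibly $u_j(z)u_i(z')$. It therefore yields a path of length 5 or 3. These paths form an induced odd subdivision of $F_1$.

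*Case 2: the color is 0.* We choose nodes in order of decreasing index, at most one from each of the original sets $U_i$. Suppose that $v\in U_i$ has been chosen, and let $j$ be smaller than all indices used so far. The set $\Gamma(v)\cap U_j^i$ covers a large set. By (3), it contains a node $v'$ that is not a common neighbor of $K_k+v''$ for any previously chosen node $v''\in U_k$.

Taking $v''=v$, we see that $v'$ is not adjacent to all of $K_i$. So it has no neighbor in $Z_i$. For $j<k<i$, it has the neighbor $v$ in $Z_k$, so it is adjacent to all of $K_k$, and hence not to a chosen node of $U_k$. For $k<j$, it has no neighbor in $K_k$. Thus $v$ is the only previously chosen neighbor of $v'$. Moreover, if $k\ne i,j$ and $x\in K_k$, then $v'$ is adjacent to $x$ exactly when $j<k<i$.

Consequently, for any disjoint increasing sequences of indices we obtain pairwise nontouching paths, one for each sequence. To do so, start each sequence with an arbitrary node at its last index, and discard that node afterwards. Each remaining node corresponds to the interval between two consecutive terms of its sequence. If $k$ occurs in no sequence, a node of $K_k$ is adjacent precisely to the nodes whose intervals contain $k$.

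Take widely spaced indices $k_1<\dots<k_t$ and nodes $x_j\in K_{k_j}$. For $2\le i\le t$, choose a sequence with $2i-2$ intervals, such that $k_j$ lies in interval number $2j-1$ for $j<i$, $k_i$ lies in the last interval, and the sequence ends before any further $k_j$. Let $v_{i,1},\dots,v_{i,2i-2}$ be the resulting path. Then
$$P_1=x_1,\qquad P_i=v_{i,1}\cdots v_{i,2i-2}\,x_i\quad(2\le i\le t)$$
form a weave of order $t$, with $g_{ij}=x_j$ and $I_{ij}=\{v_{i,2j-1}\}$.

This settles situation (B), and completes the proofs of Theorems 1.6 and 0.1. □
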